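# Rational Negotiation Can Need Exponentially Many Deals in Assignment Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who trade indivisible resources through individually rational deals, with side payments, may need exponentially many deals to bring about a reallocation. Dunne (2005) showed this using specially constructed utility functions, and asked which natural restrictions rule it out. We show that it already happens in assignment markets, where each agent has a use for only one resource and values are written in binary.

For deals among at most $k\ge2$ agents we construct such markets, with $m$ agents, $m$ resources and a given initial allocation, in which every negotiation continued to its end attains a fraction $1-\varepsilon$ of the optimal welfare, yet none passes $1-1/k+\varepsilon$ in fewer than $2^{\Omega(m/k)}$ deals. The threshold is sharp, since $O(m\log(1/\varepsilon))$ well-chosen deals always attain $1-1/k-\varepsilon$. For deals that move a single resource the threshold is $1/2$: nearly optimal welfare may be reachable although passing $1/2+\varepsilon$ takes $2^{\Omega(m)}$ deals. This last result also holds for two agents with gross substitutes utilities. In each case it is PSPACE-complete to decide whether a given reallocation can be realised.

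## 1. Introduction

One way to allocate indivisible resources without a central authority is to let the agents trade them, one small and mutually profitable deal at a time (Sandholm, 1998; Endriss et al., 2006). Such a process always stops. Its usefulness depends on how many deals it takes and how much welfare they produce. We study both questions in the following model.

**Definition 1** *A* resource allocation setting *has $n$ agents, a set $\mathcal R$ of $m$ resources, and a utility function $u_i:2^{\mathcal R}\to\mathbb Q$ for each agent. An* allocation *is a partition $P=\langle P_1,\dots,P_n\rangle$ of $\mathcal R$. Its* welfare *is $\sigma(P)=\sum_i u_i(P_i)$, and $\mathrm{OPT}$ denotes the largest welfare of any allocation.*

*An* OXS *utility is given by a set of* slots *and a value $v_s(r)\ge0$ for each slot $s$ and resource $r$. The utility of a set $S$ is the largest total value of a matching between $S$ and the slots. With one slot the utility is* unit-demand*: a set is worth as much as its best member. A setting in which all utilities are unit-demand is an* assignment market.

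Every OXS utility has the gross substitutes property, and is monotone and submodular (Lehmann et al., 2006). Submodularity means that the marginal value of a resource cannot rise when other resources are added.

Dunne (2005) proved that the shortest rational negotiation leading to a given allocation can have exponential length. His utility functions are tables of exponential size, written to fit a prescribed path. His first open question asks for natural restrictions on utilities that guarantee a negotiation of polynomial length whenever one exists at all. Additivity is such a restriction.

Unit demand and gross substitutes are the obvious next candidates. An assignment market is described by $nm$ numbers, its optimum is a maximum-weight matching, and that optimum is supported by prices (Shapley & Shubik, 1971). Gross substitutes is the standard condition under which such prices continue to exist (Kelso & Crawford, 1982). We show that both candidates fail. We also determine what fraction of the optimal welfare short negotiations can be guaranteed to attain.

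### 1.1 Preliminary Definitions

**Definition 2** *A* deal *is a pair $\langle P,Q\rangle$ of distinct allocations. It* involves *the agents $i$ with $P_i\ne Q_i$.*

*a. It is an* $O$-contract *if exactly one resource changes hands.*

*b. It is an* $M(k)$-contract *if it involves at most $k$ agents.*

*c. It is* individually rational *(IR) if $\sigma(Q)>\sigma(P)$.*

The last condition holds exactly when side payments can make every participant better off.

**Definition 3** *A* contract path *is a sequence of allocations in which each consecutive pair is a deal of a specified kind. Its* length *is the number of deals, and it* realises *$\langle P,Q\rangle$ if it leads from $P$ to $Q$. It is* maximal *if no further deal of that kind is possible.*

The following results are our point of departure.

**Fact 1**

*a. For two agents with monotone utilities, a shortest IR $O$-contract path realising a deal can have length $\Omega(2^{m/2})$. For $k+1$ agents with unrestricted utilities, a shortest IR $M(k)$-contract path can have length at least $2^{\lfloor 2m/(k(k+1))\rfloor}-1$ (Dunne, 2005).*

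*b. When utilities are given by straight-line programs, it is PSPACE-complete to decide whether an IR $O$-contract path realises a given deal (Dunne & Chevaleyre, 2008).*

Our results have the following form. Put $\theta=1/2$ for $O$-contracts and $\theta=1-1/k$ for $M(k)$-contracts, where $k\ge2$ is fixed, and let $\varepsilon>0$ be small.

a. In every assignment market, a short IR path attains welfare $(\theta-\varepsilon)\mathrm{OPT}$ from any initial allocation.

b. There are assignment markets and initial allocations from which an IR path attains $(1-\varepsilon)\mathrm{OPT}$, but every IR path that passes $(\theta+\varepsilon)\mathrm{OPT}$ has exponential length.

c. It is PSPACE-hard to distinguish markets in which $(1-\varepsilon)\mathrm{OPT}$ can be attained from those in which $(\theta+\varepsilon)\mathrm{OPT}$ cannot be passed.

Part (a) follows by standard local search arguments. Parts (b) and (c) are the contribution of this article. They show that no class containing all unit-demand utilities has the property Dunne asked for. Throughout, values are written in binary.

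Section 2 treats $O$-contracts, for which the results also hold with just two OXS agents. Section 3 treats $M(k)$-contracts, for which we obtain (b) with *every* maximal path attaining $(1-\varepsilon)\mathrm{OPT}$. Section 4 discusses related work, and Section 5 concludes.

## 2. Lower Bounds on Path Length – $O$-contracts

**Theorem 1** *Let $\mathcal C$ be either the class of assignment markets or the class of two-agent settings with OXS utilities. Fix a rational $0<\varepsilon<1/4$.*

*a. For every $m\ge58$, $\mathcal C$ contains a setting with $m$ resources, at most $m$ agents, and allocations $P,Q$ such that an IR $O$-contract path realises $\langle P,Q\rangle$ and $\sigma(Q)\ge(1-\varepsilon)\mathrm{OPT}$, but every IR $O$-contract path from $P$ to welfare above $(1/2+\varepsilon)\mathrm{OPT}$ has length at least*
$$2^{\lfloor (m-30)/28\rfloor}.$$

*b. Deciding whether an IR $O$-contract path realises a given deal $\langle P,Q\rangle$ is PSPACE-complete for $\mathcal C$. It remains hard under the promise that $\sigma(Q)\ge(1-\varepsilon)\mathrm{OPT}$ and that, in negative instances, no IR $O$-contract path from $P$ passes $(1/2+\varepsilon)\mathrm{OPT}$.*

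### 2.1 Overview

Call an $O$-contract an *upgrade* if it strictly increases the utility of the receiver. With monotone utilities every IR $O$-contract is an upgrade. The converse fails, because the seller may lose more than the receiver gains.

The main idea is that this difference can be removed. We attach a small auxiliary market, a *battery*, which can lend a seller something better than anything it holds, and can do so exponentially often. While the loan lasts, selling costs nothing. By submodularity, the extra resources never create a new upgrade. It then suffices to prove lower bounds for sequences of upgrades, without regard to welfare.

We handle both classes together. A *board* consists of resources, slots and values $v_s(r)$, with the slots divided into two nonempty *sides* $X$ and $Y$. It defines two settings. In the *split* setting each slot is a unit-demand agent. In the *merged* setting each side is an OXS agent. A *placement* of the resources on slots gives an allocation in each. An upgrade is *crossing* if it moves a resource from one side to the other.

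A slot $s$ *wants* $r$ if $v_s(r)>0$, and values we do not specify are zero. A slot is *simple* if no resource it wants is wanted by another slot on its side. In the merged setting, we regard a resource as being at a simple slot whenever that slot wants it and its side holds it. A simple slot contributes a separate term to its owner's utility, namely the value of its best resource, so it behaves identically in the two settings. It is *empty* if it holds nothing that it wants.

### 2.2 Making Upgrades Rational

**Lemma 1** *Take a board with integer values, a placement $P$, a simple slot $G$, and an integer $t\ge1$. In time polynomial in $t$ and the size of the board, one can add $4t+6$ slots and $|X|+|Y|+8t+3$ resources, extend $P$ to a placement $P^*$, and extend any given placement $Q$ to a placement $Q^*$ with $\sigma(Q^*)\ge(1-\varepsilon)\mathrm{OPT}$, so that the following hold in each of the two settings.*

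*a. If $G$ is empty in $Q$, and at most $2^t$ crossing upgrades lead from $P$ to $Q$, then an IR $O$-contract path realises $\langle P^*,Q^*\rangle$.*

*b. If an IR $O$-contract path of length $\ell$ leads from $P^*$ to welfare above $(1/2+\varepsilon)\mathrm{OPT}$, then on the original board at most $\ell$ upgrades lead from $P$ to an allocation in which $G$ is empty.*

*Proof.* We add one battery for each side, and then a prize. No new slot wants an original resource.

**The battery for $X$.** Let $L_0$ be the original side $X$. Add layers of slots $L_1,\dots,L_{t+2}$, with consecutive layers on opposite sides. The layers $L_1$ and $L_{t+2}$ have one slot each, and the $t$ layers between them have two each. Let $g_0$ be one more than the largest original value, and put
$$g_j=3|L_{j-1}|\,g_{j-1}.$$

For $s\in L_j$ with $j\ge1$, and for $1\le i\le|L_{j-1}|$, add a resource $z(s,i)$. It is worth $2ig_{j-1}$ to its *home* $s$. It is worth $g_{j-1}$ to its *host*, the $i$th slot of $L_{j-1}$. While at its host it is called a *guest*.

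All new slots are simple. A guest is worth more to its host than any original resource, and more than any resource whose home is that host. In $P^*$ the two resources of the slot in $L_{t+2}$ are at their hosts, and all other battery resources are at home. In $Q^*$ all are at home.

We define a procedure $\mathrm{Run}(s,z)$ for a slot $s\in L_j$ holding a guest $z=z(s',i)$. It is called only under these conditions:

- $z$ is the only guest at $s$, and there are no guests in the layers below $L_j$;
- every resource whose home is $s$, or lies in a layer below $L_j$, is at home;
- $s'$ holds exactly $z(s',1),\dots,z(s',i-1)$.

It has three steps, of which the first and last are omitted when $j=0$.

1. Send every resource whose home is $s$ to its host.
2. Send $z$ home.
3. For $h=1,\dots,|L_{j-1}|$, call $\mathrm{Run}$ on the $h$th slot of $L_{j-1}$ and its guest $z(s,h)$.

By induction on $j$, the conditions hold at every recursive call, and the only net effect of $\mathrm{Run}(s,z)$ is to send $z$ home.

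All these moves are IR, wherever the original resources lie. In step 1 the seller keeps $z$ and so loses nothing. The receiver gains, because the host can replace whatever it was using with the guest. In step 2 the receiver gains $2g_j$ and the seller loses at most $g_j$.

The whole battery is run by calling the procedure on the two slots of $L_{t+1}$ in order. This causes $2^t$ calls on the slot of $L_1$. Just after step 1 of each such call, every slot of $L_0$ has a guest. We call this moment a *pulse*. Between these calls no slot of $L_0$ has a guest.

The battery for $Y$ is built in the same way from the original side $Y$.

**The prize.** Add a slot $K'$ on the side of $G$, a slot $K$ on the other side, and resources $e_1,e_2,e_3$ with these values:

| | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|
| $G$ | $3/2$ | $0$ | $0$ |
| $K$ | $1$ | $\Lambda+1/2$ | $0$ |
| $K'$ | $0$ | $\Lambda$ | $\Lambda$ |

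The slots $G,K,K'$ are simple. In $P^*$, $K$ holds $e_1$ and $e_3$, and $K'$ holds $e_2$. In $Q^*$, the resources $e_1,e_2,e_3$ are at $G,K,K'$ respectively.

Let $W$ be one more than the sum of all values of resources other than $e_2$ and $e_3$, and put $\Lambda=W/\varepsilon$. Then
$$2\Lambda\le\sigma(Q^*)\le\mathrm{OPT}\le2\Lambda+W,$$
so $\sigma(Q^*)\ge(1-\varepsilon)\mathrm{OPT}$. Until a prize resource moves, welfare is at most $\Lambda+W\le(1/2+\varepsilon)\mathrm{OPT}$.

**Part (a).** To perform an upgrade from $X$ to $Y$, advance the battery for $X$ to its next pulse. All the seller's original slots now use guests, so the seller loses nothing by parting with an original resource. The receiver's original slots have no guests, so it gains what it would gain on the original board. The upgrade is therefore IR. Perform it, and complete the current call on $L_1$. Upgrades from $Y$ to $X$ use the other battery.

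Once the original resources are placed as in $Q$, run both batteries to completion. Now $G$ is empty. Move $e_1$ to $G$, then $e_2$ to $K$, then $e_3$ to $K'$. Welfare rises by $1/2$, $1/2$ and $\Lambda$, and we reach $Q^*$.

**Part (b).** Some prize resource must move. Consider the first such deal. Moving $e_3$ would give its receiver no gain. Moving $e_2$ would cost $\Lambda$ and gain at most $\Lambda-1/2$. Moving $e_1$ costs $1$, and gains more than $1/2$ only if it goes to $G$ while $G$ is empty. So $G$ is empty at this point.

Every earlier deal that moves an original resource is an upgrade, so its receiver owns an original slot. By submodularity it remains an upgrade when all new resources are deleted. These deals form the required sequence. □

### 2.3 Paths of Exponential Length

**Lemma 2** *For every $d\ge1$ there is a board with $3d+3$ simple slots, $9d$ resources and integer values, together with a placement $P$ and a slot $G$, such that emptying $G$ from $P$ needs at least $2^d$ upgrades and can be done with at most $2^{2d+3}$ crossing upgrades.*

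*Proof.* Arrange the slots in levels $1,\dots,d+1$, with three slots in each level and consecutive levels on opposite sides. A slot $s$ in level $j\le d$ has three resources of its *own*. The $i$th is worth $i+1$ to $s$, and is worth $1$ to the $i$th slot of level $j+1$, where it is called a *visitor*. A slot is *full* if it holds all its own resources. In $P$ all slots are full, and $G$ is a slot of level 1.

A visitor can enter a slot only when that slot is empty. In particular, no slot ever holds two visitors. Hence, whenever a slot in level $j\le d$ is empty, the other two slots in that level are full: its resources occupy all three places in the next level.

We claim that, within any sequence of upgrades from $P$, taking a slot of level $j\le d$ from full to empty needs at least $2^{d-j+1}$ upgrades. For $j=d$ it needs three. For $j<d$, each slot of level $j+1$ must be empty at some moment in the interval, in order to receive its visitor. Order three such moments in time. At the first moment the second slot is full, and at the second moment the third slot is full. The interval therefore contains two subintervals, with no upgrade in common, in which a slot of level $j+1$ goes from full to empty. Induction proves the claim, and $j=1$ gives the lower bound.

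For the upper bound, suppose that $s$ has no visitor and that all slots in its level and later levels are full. For $i=1,2,3$:

1. Recursively empty the $i$th slot $s'$ of the next level.
2. Move the $i$th resource of $s$ to $s'$.
3. Return the resources of $s'$ to it in increasing order of value.

Steps 1 and 3 are vacuous when $s'$ is in level $d+1$. Every move is a crossing upgrade, and the net effect is to move only the three resources of $s$. The number of moves satisfies $T_j\le3(T_{j+1}+4)$ with $T_{d+1}=0$. Thus $T_1\le6\cdot3^d\le2^{2d+3}$. □

*Proof of Theorem 1(a).* Apply Lemma 1 to this board, with $t=2d+3$ and $d=\lfloor(m-30)/28\rfloor$. The result has $28d+30$ resources and $11d+21$ slots. Add resources that nobody wants to bring the total to $m$. □

### 2.4 Deciding Whether a Path Exists

We reduce from a problem proved PSPACE-complete by Gopalan et al. (2009). Given a 3-CNF formula and satisfying assignments $\alpha,\beta$, can $\alpha$ be turned into $\beta$ by changing one variable at a time, with the formula satisfied throughout?

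We may assume that no clause repeats a variable, and that two clauses share at most one variable. For the latter, replace each occurrence of a literal $\lambda$ by a new variable $y$ and add the clause $\neg y\vee\lambda$. In $\alpha$ and $\beta$, give $y$ the value of $\lambda$. Solutions of the new formula project to solutions of the old one. Conversely, an old step is simulated by lowering the new variables of the literal about to become false, changing the old variable, and raising those of the opposite literal.

*Proof of Theorem 1(b).* Utilities can be evaluated in polynomial time, and a path can be guessed one deal at a time. The problem is therefore in NPSPACE, which equals PSPACE.

For hardness, we build a board. Side $X$ has a *gate* $G_x$ for each variable $x$, and one further gate $G$. Side $Y$ has a *site* $S_\lambda$ for each literal $\lambda$. There are three kinds of resource.

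- For each literal $\lambda$ on a variable $x$, a resource $r_\lambda$ worth $1$ to both $G_x$ and $S_\lambda$.
- For each clause $C$ and variable $x$ in it, a *guard* of $G_x$. It is worth $1$ to $S_\lambda$ for every literal $\lambda$ of $C$ on a variable other than $x$.
- For each literal $\lambda$ true under $\beta$, a guard of $G$ worth $1$ to $S_\lambda$.

Each gate values its guards at distinct integers $2,3,\dots$. All gates are simple.

An assignment $\gamma$ defines a placement $P_\gamma$. Every guard is at its gate, and $r_\lambda$ is at its gate if $\lambda$ is true and at its site otherwise. Let $P=P_\alpha$. Obtain $Q$ from $P_\beta$ by moving the guards of $G$ to their sites, so that $G$ is empty.

Suppose that $\beta$ can be reached from $\alpha$, and consider a step that makes the literal $\lambda$ on $x$ false. Each clause containing $x$ has a true literal on another variable. These literals are distinct for distinct clauses, and their sites are vacant. Move the guards of $G_x$ to those sites. Then move $r_\lambda$ to $S_\lambda$, move $r_{\neg\lambda}$ to $G_x$, and return the guards in increasing order of value. These moves are crossing upgrades in both settings, as are the moves from $P_\beta$ to $Q$. No assignment need be repeated, so at most $2^t$ upgrades suffice for some $t$ polynomial in the size of the formula.

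Conversely, consider any sequence of upgrades from $P$. It preserves the following invariant:

> The resources on side $Y$ can be matched to distinct sites that want them.

In the split setting this holds because a site accepts a resource only when vacant. In the merged setting the utility of side $Y$ is the size of a largest matching, and an upgrade received by that side increases it.

Define the *current assignment* by making $\lambda$ true if $r_\lambda$ entered its gate more recently than $r_{\neg\lambda}$, counting the initial placement as an entry. If $r_\lambda$ is at its gate then $\lambda$ is true, since $r_{\neg\lambda}$ cannot enter while it is there. Moreover, if a guard is matched to $S_\lambda$ in the invariant, then $r_\lambda$ is at its gate, since no other site wants it.

The current value of $x$ changes only when a resource of value $1$ enters $G_x$. At that moment $G_x$ is empty, so all its guards are on side $Y$. Every clause containing $x$ therefore has a true literal on another variable, and the current assignment remains satisfying. By the same argument, if $G$ is empty then the current assignment is $\beta$.

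Thus, in a negative instance, no sequence of upgrades empties $G$. Lemma 1 completes the reduction and supplies the promise. □

### 2.5 What Short Paths Achieve

The constant $1/2$ in Theorem 1 cannot be lowered. This follows from the local search argument of Fisher et al. (1978).

**Proposition 1** *With nonnegative, monotone, submodular utilities, at most $\lceil m\ln(1/\varepsilon)\rceil$ IR $O$-contracts lead from any allocation to welfare at least $(1/2-\varepsilon)\mathrm{OPT}$.*

*Proof.* Fix an optimal allocation. From the current allocation $P$, consider the at most $m$ contracts that each send one misplaced resource to its optimal owner. By submodularity and monotonicity, the receivers' gains sum to at least $\mathrm{OPT}-\sigma(P)$ and the sellers' losses sum to at most $\sigma(P)$. If the deficit $\mathrm{OPT}/2-\sigma(P)$ is positive, the best of these contracts removes at least a fraction $1/m$ of it. Repeating this gives the bound. □

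## 3. $M(k)$-contract Paths

Theorem 1 concerns paths that reach high welfare. Other negotiations may waste the batteries and stop early. For $M(k)$-contracts we prove more: every negotiation succeeds, and every negotiation is slow.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$ and every rational $0<\varepsilon<1/(2k)$.*

*a. For every $m\ge Ck$ there is an assignment market with $m$ agents, $m$ resources and an allocation $P$ such that every maximal IR $M(k)$-contract path from $P$ ends with welfare at least $(1-\varepsilon)\mathrm{OPT}$, but every IR $M(k)$-contract path from $P$ to welfare above $(1-1/k+\varepsilon)\mathrm{OPT}$ has length at least $2^{cm/k}$.*

*b. For fixed $k$ and $\varepsilon$, deciding whether an IR $M(k)$-contract path realises a given deal $\langle P,Q\rangle$ in an assignment market is PSPACE-complete. It is PSPACE-hard even to distinguish instances in which every maximal such path from $P$ attains $(1-\varepsilon)\mathrm{OPT}$ from those in which none passes $(1-1/k+\varepsilon)\mathrm{OPT}$.*

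The proof has three stages. We first express a long computation as a process that rewrites a word and lowers its weight at each step. We then represent words by routes through an acyclic graph, so that rewriting is done by inserting or deleting one vertex at a time. Finally we build a market in which changing one vertex takes exactly $k$ agents, while any larger change takes more.

### 3.1 A Computation That Lowers a Weight

Fix a deterministic one-tape Turing machine that uses linear space, always halts, moves its head at every step until it halts, and has a single accepting configuration. Given an input, choose $N\ge3$ so that the computation fits in $N-1$ cells and halts in fewer than $2^{N-1}$ steps.

We use words of $N$ letters over a fixed alphabet. Each of cells $1,\dots,N-1$ holds a counter bit and one cell of the machine's configuration. Cell $N$ holds an end marker. Exactly one letter also carries a *sweeper*, which has a direction, a borrow bit and a flag. Initially all counter bits are $1$, and the sweeper is in cell 1, facing right, with borrow $1$ and its flag unset.

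The sweeper moves one cell per step.

- On leaving a cell to the right, it replaces that cell's bit $\beta$ and its own borrow $\gamma$ by the bits $\beta',\gamma'$ satisfying $\beta-\gamma=\beta'-2\gamma'$.
- On reaching cell $N$ with borrow $0$, it travels back to the left. On reaching cell 1 it faces right again, with borrow $1$.
- On reaching cell $N$ with borrow $1$, it stops.
- Whenever it leaves the cell containing the machine's head in the direction of the machine's next move, it also performs that move. It sets its flag on passing the accepting state.

Each rightward sweep subtracts one from the counter, so there are $2^{N-1}$ such sweeps. Each round trip advances the machine by at least one step until it halts.

Every step is an application of a *rule* $ab\to cd$ to two cells $i,i+1$. We say that the rule acts at *gap* $i$. Rules at different gaps are regarded as different, so there are $O(N)$ rules.

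The weight $w_i(a)$ of a letter $a$ in cell $i$ is the sum of the applicable terms below.

| Component | Weight |
|---|---|
| counter bit $\beta$ | $N2^i\beta$ |
| sweeper facing right with borrow $\gamma$, including in cell $N$ | $-N2^i\gamma-i$ |
| sweeper facing left, $2\le i<N$ | $i-2N$ |

The return to cell 1 lowers the total weight by $3$, and every other step lowers it by $1$. We shall use the following properties.

**R1.** Each rule moves the sweeper from one of its cells to the other. Hence $a\ne c$ and $b\ne d$. It lowers the integer weight of the word.

**R2.** At most one rule applies to each word of the run. A rule at gap $i$ determines the gap $i'\in\{i-1,i,i+1\}$, with $1\le i'\le N-1$, at which the next rule, if any, acts. When the sweeper arrives in cell $N$ we have $i'=N-1$.

**R3.** Let $f$ be the letter in cell $N$ whose sweeper has borrow $1$ and its flag set. No rule rewrites $f$. It appears if and only if the machine accepts, and then only in the last word, after more than $2^{N-1}$ steps. In that case the last word is known in advance.

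### 3.2 Rewriting One Vertex at a Time

We construct a directed graph $D$ with costs on its vertices and arcs. Its *ordinary* vertices form layers $0,\dots,N+1$. Layer 0 is a source, layer $N+1$ is a sink, and layer $i$ has one vertex for each letter $a$ in cell $i$, with cost $[a]=8w_i(a)$. Every vertex has an arc to every vertex of the next layer. Costs not specified are zero.

For each rule $ab\to cd$, at gap $i$ and with next gap $i'$, add two *auxiliary* vertices $\rho,\rho'$. Here $a,c$ are in layer $i$ and $b,d$ are in layer $i+1$. Let $x$ range over layer $i-1$ and $y$ over layer $i+2$. Add the arcs
$$x\to\rho,\quad x\to\rho',\quad \rho\to y,\quad \rho'\to y,\quad a\to\rho,\quad \rho\to b,\quad \rho\to\rho'.$$
Also join each of $c,d$ to $\rho'$. The arc points towards $\rho'$ if the letter's layer is at most $i'$, and away from $\rho'$ otherwise.

With $U=[a]+[b]$, the new costs are:

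| Vertex or arc | Cost |
|---|---|
| $\rho$ | $U-3$ |
| $\rho'$ | $U-5$ |
| $a\to\rho$ | $1-[a]$ |
| $\rho\to b$ | $1-[b]$ |
| $\rho\to\rho'$ | $4-U$ |
| arc joining $c$ and $\rho'$ | $-2-[c]-[d]$ if $i'=i-1$, otherwise $-1-[c]$ |
| arc joining $d$ and $\rho'$ | $-2-[c]-[d]$ if $i'=i+1$, otherwise $-1-[d]$ |

The graph is acyclic. A walk from one ordinary vertex to the next goes to a higher layer, except for $a\to\rho\to\rho'\to c$ when $i'=i-1$. That exception stays in one layer, and goes from a letter without the sweeper to a letter with it.

A *route* is a directed path from source to sink, and its cost is the total cost of its vertices and arcs. Each word gives a route. A *flip* changes one route into another by inserting or deleting one vertex. It is *improving* if it lowers the cost.

**Lemma 3** *From the route of any word of the run other than the last, every maximal sequence of improving flips reaches the route of the next word after exactly eight flips. The route of the last word has no improving flip. The vertex $f$ is inserted only while the last rule of an accepting run is being performed, and is never deleted.*

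*Proof.* A flip corresponds to a triangle of $D$, and its change in cost depends only on that triangle. Ordinary vertices form no triangles among themselves, and auxiliary vertices of different rules are not adjacent. Every triangle therefore belongs to one rule.

A triangle containing $\rho$ but not $\rho'$ is completed by $\{x,a\}$, $\{a,b\}$ or $\{b,y\}$. One containing $\rho'$ but not $\rho$ is completed by $\{x,c\}$, $\{c,d\}$ or $\{d,y\}$. One containing both is completed by $x$ or $y$, since $a\ne c$ and $b\ne d$.

There are thus eight kinds of triangle. Five give the flips
$$
\begin{aligned}
&(1)\ \ a\,b\Rightarrow a\,\rho\,b, &&(2)\ \ x\,a\,\rho\Rightarrow x\,\rho, &&(3)\ \ \rho\,b\,y\Rightarrow\rho\,y,\\
&(4)\ \ \rho\,y\Rightarrow\rho\,\rho'\,y, &&(5)\ \ x\,\rho\,\rho'\Rightarrow x\,\rho'.
\end{aligned}
$$
The other three depend on $i'$:

| $i'$ | (6) | (7) | (8) |
|---|---|---|---|
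| $i+1$ | $x\,\rho'\Rightarrow x\,c\,\rho'$ | $c\,\rho'\Rightarrow c\,d\,\rho'$ | $d\,\rho'\,y\Rightarrow d\,y$ |
| $i$ | $x\,\rho'\Rightarrow x\,c\,\rho'$ | $\rho'\,y\Rightarrow\rho'\,d\,y$ | $c\,\rho'\,d\Rightarrow c\,d$ |
| $i-1$ | $\rho'\,y\Rightarrow\rho'\,d\,y$ | $\rho'\,d\Rightarrow\rho'\,c\,d$ | $x\,\rho'\,c\Rightarrow x\,c$ |

Substituting the costs shows that each of (1)–(7) lowers the cost by exactly $1$. Flip (8) lowers it by $U-[c]-[d]-7$, which is at least $1$ by R1. These are therefore all the improving flips. Only (1) can be applied to a route containing neither auxiliary vertex of its rule.

Start at the route of a word of the run. By R2, the only improving flip is (1) for the applicable rule, if there is one. After it:

- (2) and (3) are available;
- (4) becomes available after (3);
- (5) becomes available after (2) and (4);
- letters to the right of $\rho'$ can be inserted after (4), and letters to its left after (5), the outer letter first if both lie on the same side;
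- (8) becomes available when all the others have been made.

None of these flips disables another or can be repeated.

No other rule can start in the meantime. The part of the route to the left of the auxiliary vertices is either a prefix of the old word not crossing gap $i$, or a prefix of the new word not crossing gap $i'$. The same holds for the suffix to their right. By R2, neither part contains the left-hand side of a rule.

So all eight flips are made, and they produce the next word. The statement about $f$ follows from R3. □

**Example 1** *For a step to the right with $i'=i+1$, one possible order of the flips is*
$$xaby,\ \ xa\rho by,\ \ x\rho by,\ \ x\rho y,\ \ x\rho\rho'y,\ \ x\rho'y,\ \ xc\rho'y,\ \ xcd\rho'y,\ \ xcdy.$$
*The next rule reads the pair $dy$, which $\rho'$ keeps apart until the final flip.*

### 3.3 The Market

Transfer the cost of each vertex of $D$ to its incoming arcs. Then replace each vertex other than the source and sink by a directed chain of $k-1$ vertices, with arcs of cost zero. Incoming arcs enter the first vertex of the chain and outgoing arcs leave the last. Call the result $D_k$. Its routes correspond to those of $D$ and have the same costs.

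We now use the classical reduction from shortest paths to assignment. There is an agent for each vertex of $D_k$ except the source, and a resource for each vertex except the sink. Agent $v$ finds resource $u$ *acceptable* if $u\to v$ is an arc, at the cost of that arc. Each agent other than the sink also finds its own resource acceptable, at cost zero.

Call an allocation *regular* if each agent holds exactly one resource and finds it acceptable. A route gives a regular allocation: agents on the route take the resource of their predecessor, and all others keep their own.

**Lemma 4** *Every regular allocation arises from a route. A deal between regular allocations involves at most $k$ agents if and only if their routes in $D$ differ by a flip.*

*Proof.* In a regular allocation the sink holds the resource of a predecessor. Unless that predecessor is the source, it must in turn hold the resource of one of its predecessors. Continuing gives a route. An agent off this route that did not hold its own resource would start an unending backward walk among vertices off the route, contrary to acyclicity.

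Distinct routes in an acyclic graph have distinct vertex sets. The agents involved in a deal between two routes are those on exactly one of them, together with those on both whose predecessor changes. There is at least one agent of the latter kind. If the routes differ by one vertex of $D$, exactly $(k-1)+1=k$ agents are involved. Otherwise at least $2(k-1)+1>k$ are involved. □

*Proof of Theorem 2.* We add a prize that can be collected only when the route contains $f$.

Let $K_1$ be the sink. Let $K_2$ be the last vertex of the chain replacing $f$, and let $e_1$ be its resource. Since every next gap is at most $N-1$, the only arc leaving $f$ goes to the sink. Thus, in a regular allocation, $K_1$ holds $e_1$ if the route contains $f$, and $K_2$ holds it otherwise.

Add agents $K_3,\dots,K_{k+1}$ and resources $e_2,\dots,e_k$. For $2\le j\le k$, declare $e_j$ acceptable to $K_{j+1}$ at cost zero. Further isolated pairs of an agent and an acceptable resource may be added to reach a prescribed number $m$ of each. Lemma 4 is unaffected.

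Let $B\ge1$ bound the absolute values of the costs, and put
$$H=3mB,\qquad \Lambda=2mH/\varepsilon.$$
An agent values an acceptable resource at $H$ minus its cost, and other resources at zero. To these values we add a *bonus* $\Lambda$ for each of the pairs
$$(K_j,e_j)\quad(1\le j\le k),\qquad\qquad (K_{j+1},e_j)\quad(1\le j<k).$$
This defines the market. The initial allocation $P$ is the regular allocation of the initial word.

In any allocation, let each agent with a nonempty bundle select a best resource. Suppose that $p$ of these selections carry a bonus and $q$ are acceptable, the latter having total cost $\Gamma$. Then
$$\sigma=p\Lambda+qH-\Gamma,\qquad |\Gamma|\le mB,\qquad 0\le qH-\Gamma\le\varepsilon\Lambda.$$
By the choice of $H$ and $\Lambda$, an IR deal cannot lower $p$, and cannot lower $q$ while keeping $p$ fixed. Any deal that raises $p$ is IR.

We have $q=m$ exactly for regular allocations, and all of these have $p=k-1$. Consequently an IR deal from a regular allocation either attains $p=k$, or leads to a regular allocation of lower cost.

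Attaining $p=k$ requires $K_j$ to hold $e_j$ for every $1\le j\le k$. If the route avoids $f$, this changes the holdings of all of $K_1,\dots,K_{k+1}$, so it cannot be done by an $M(k)$-contract. If the route contains $f$, the $k$ agents $K_2,\dots,K_{k+1}$ can do it by passing each $e_j$, for $j\ge2$, from $K_{j+1}$ to $K_j$. Call this the *prize deal*.

By Lemma 4, until $f$ appears the IR $M(k)$-contracts are exactly the improving flips. By Lemma 3 they follow the run, giving two cases.

- If the machine rejects, every reachable allocation is regular.
- If it accepts, every maximal path inserts $f$, after more than $2^{N-1}$ deals. From then on the prize deal remains available until $p=k$ is attained. Every maximal path therefore ends with $p=k$.

We have $k\Lambda\le\mathrm{OPT}\le(k+\varepsilon)\Lambda$. Regular allocations have welfare at most
$$(k-1+\varepsilon)\Lambda\le(1-1/k+\varepsilon)\mathrm{OPT},$$
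whereas allocations with $p=k$ have welfare at least $k\Lambda\ge(1-\varepsilon)\mathrm{OPT}$.

For part (a), use a machine that accepts immediately. Before padding, the market has $O(kN)$ agents and equally many resources, with an absolute implied constant. We may therefore take $N=\Omega(m/k)$.

For part (b), use a linear-space machine for a PSPACE-complete language. Then $N$ may be taken linear in the input length, and the market is constructed in polynomial time. Let $Q$ result from applying the prize deal to the regular allocation of the accepting word in R3. It is reachable if and only if the machine accepts. Membership in PSPACE follows as in Theorem 1. □

### 3.4 What Short Paths Achieve

The constant $1-1/k$ in Theorem 2 cannot be lowered. We adapt the usual averaging argument for short augmentations of a matching (see, for example, Pettie & Sanders, 2004).

**Proposition 2** *In an assignment market with $n$ agents, and for every $k\ge2$, at most $\lceil n\ln(1/\varepsilon)\rceil$ IR $M(k)$-contracts lead from any allocation to welfare at least $(1-1/k-\varepsilon)\mathrm{OPT}$.*

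*Proof.* Fix an optimal matching, and let $o(i)$ be the resource it gives to agent $i$, if any. In the current allocation, select a best resource from each nonempty bundle. Call $j$ the *successor* of $i$ if $o(i)$ is the selected resource of $j$. This divides the agents into directed paths and cycles.

Form a list of *blocks* as follows.

- List each cycle with at most $k$ agents $k-1$ times.
- On a longer cycle, list every interval of $k-1$ consecutive agents.
- On a path, number the agents consecutively. For every interval of $k-1$ integers that meets the path, list its intersection with the path.

Each agent lies in exactly $k-1$ blocks, so there are at most $(k-1)n$ blocks.

For each block, consider giving every member its resource $o(i)$. This involves at most $k$ agents: the members and, unless the block is a whole cycle, at most one outside holder. Each member ends with at least its utility in the optimal matching. The outside holder loses nothing unless it is the successor of the last member, and then it loses at most its current utility. Each agent is such a successor for at most one block.

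The gains from these reallocations therefore sum to at least
$$(k-1)(\mathrm{OPT}-\sigma)-\sigma=k\big((1-1/k)\mathrm{OPT}-\sigma\big).$$
If the deficit $(1-1/k)\mathrm{OPT}-\sigma$ is positive, the best of them removes at least a fraction $1/n$ of it. Repeating this gives the bound. □

## 4. Related Work

The closest results concern the same negotiation model.

a. IR $O$-contracts cannot realise every IR deal (Sandholm, 1998).

b. With additive utilities, at most $m$ IR $O$-contracts are needed to reach an optimal allocation (Endriss & Maudet, 2004).

c. Exponential path length and PSPACE-completeness were known for the general utilities of Fact 1 (Dunne, 2005; Dunne & Chevaleyre, 2008).

Table 1 places our bounds beside Dunne's. We have not tried to match his constants in the exponent.

| Utilities | Agents | Deals | Lower bound on worst-case shortest path | Source |
|---|---|---|---|---|
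| Monotone | $2$ | $O$ | $\Omega(2^{m/2})$ | Dunne (2005) |
| Unrestricted | $k+1$ | $M(k)$ | $2^{\Omega(m/k^2)}$ | Dunne (2005) |
| OXS | $2$ | $O$ | $2^{\Omega(m)}$ | Theorem 1 |
| Unit-demand | at most $m$ | $O$ | $2^{\Omega(m)}$ | Theorem 1 |
| Unit-demand | $m$ | $M(k)$ | $2^{\Omega(m/k)}$ | Theorem 2 |

*Table 1: Number of IR deals needed to realise a reallocation.*

Rational negotiation is a form of local search. For Max-Cut and related problems, every improving sequence from a given start to a local optimum can be exponentially long (Schäffer & Yannakakis, 1991; Michel & Scott, 2023; Kaznatcheev & Volgering, 2026). Our battery borrows the familiar device of letting each heavy move pay for several lighter ones.

For submodular utilities, finding an allocation with no IR $O$-contract is PLS-hard (Babaioff et al., 2018) and needs exponential communication (Babichenko et al., 2019). Those arguments rest on the difficulty of finding a stable allocation. In our settings even an optimal allocation can be found in polynomial time. A similar separation between central computation and improving dynamics occurs in symmetric network congestion games (Ackermann et al., 2008).

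Without a requirement that moves improve an objective, reconfiguration is PSPACE-complete for shortest paths (Bonsma, 2013), perfect matchings (Bonamy et al., 2019) and allocations that are envy-free up to one good (Igarashi et al., 2023). Representing a rewriting process by local changes to a path is an idea we take from Wrochna (2018). Moves in these problems are reversible. Here a single matrix of values must make each of exponentially many moves strictly profitable.

Damamme et al. (2015) study swaps without money when each agent holds one resource. If nobody may lose utility and somebody must gain, every negotiation in an assignment market has at most $nm$ deals, since each utility takes at most $m+1$ values. Side payments are thus essential to our lower bounds.

## 5. Conclusions and Further Work

Exponentially long rational negotiation requires neither complementary resources nor complicated utility functions. It occurs with unit demand, for $O$-contracts and for $M(k)$-contracts with any fixed $k\ge2$. The fractions $1/2$ and $1-1/k$ that simple local search approaches are the best that short negotiations can guarantee, even in markets where rational negotiation can eventually attain almost all of the optimal welfare.

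Two features of the constructions are unavoidable. Their values, scaled to integers, are exponentially large, as they must be because an IR path then has length at most $\mathrm{OPT}$. The assignment markets also have a growing number of agents, as they must because welfare takes at most $(m+1)^n$ values.

Two questions remain open. First, can gross substitutes utilities make *every* maximal IR $O$-contract path from some allocation exponentially long? Theorem 1 does not assert this. Second, what is the true dependence on $k$ in Theorem 2? In particular, our bound does not decide whether assignment markets can need exponentially many deals when a constant fraction of the agents may take part in each.
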